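# Separating Efficiencies from Coordination in Merger Retrospectives: An Exact Error Bound for the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a merger retrospective can separate cost efficiencies from changes in conduct when firms collude efficiently, in the linear model of Aryal, Chattopadhyaya and Ciliberto (2025). First, we show that markets with the same carriers share one conduct parameter in each quarter, although it can move over time. Second, we study $K$ such markets with known demand, a valid cross-sectional instrument, a variance bound on the shocks, and unobserved, possibly fluctuating discount factors. If the demand intercept is large enough, the smallest achievable worst-case bias for the efficiency effect is exactly twice the scale of the aggregate shock times the instrument's one-quarter noise-to-signal ratio. Neither longer panels nor control markets served by other firms reduce it, and a closed-form estimator attains it. When shocks average out across markets, this bias is of order $1/K$, while pooled GMM in levels can have bias of order $1/\sqrt K$.

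## 1 Introduction

A merger that leaves prices unchanged may have done nothing. It may also have lowered costs and made coordination easier. The two cases have different lessons for enforcement, so a retrospective must be able to tell them apart.

Aryal, Chattopadhyaya and Ciliberto (2025), henceforth ACC, propose a way to do so. Their First Bridge uses a demand-and-supply model to split the difference-in-differences price effect into a cost change $\theta_3$ and a conduct change $\Delta\lambda$. They show that valid instruments identify both in the linear model. Their Second Bridge, Synthetic GMM, reweights control markets to reduce bias. For Southwest–AirTran, they estimate that marginal cost rose and conduct became more competitive.

Their model holds conduct fixed within the pre-merger and post-merger windows. Colluding firms need not behave this way, because the temptation to cheat varies over time (Rotemberg and Saloner 1986). Corts (1999) showed that conduct estimates can then be inconsistent. ACC argue in a footnote that this critique does not apply to them, since they estimate a change in conduct and do not assume efficient collusion. We determine how much of their identification result survives when firms do collude efficiently.

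Our first result supports their pricing equation. Under any efficient collusive plan, markets with the same carriers have exactly the same conduct parameter in each quarter. This holds for any network of carriers and any bounded shock process, and the plan may be asymmetric and nonstationary.

Our main result is that identification nevertheless fails, by an amount we compute exactly. Suppose the treated markets share their carriers, demand is known, and discount factors are unobserved and may fluctuate. Let $\alpha_2$ be the instrument's effect on demand. Let $\sigma_\xi$ and $\sigma_\zeta$ measure the noise in one quarter's average shock and in its cross-sectional covariance with the instrument. For a large enough demand intercept, we construct two economies with identical data and
$$\theta_3=\pm\,2\sigma_\xi\sigma_\zeta/\alpha_2 .$$
In the first, ACC's pricing equation holds exactly, costs rise, and conduct becomes more competitive. In the second, costs fall and conduct becomes less competitive. We then give an estimator whose asymptotic error never exceeds $2\sigma_\xi\sigma_\zeta/\alpha_2$, so the constant is sharp. Pooled GMM can do much worse: its bias can scale with the level of demand in place of $\sigma_\xi$.

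We contribute to the literature on measuring conduct (Bresnahan 1982; Lau 1982; Matsumura and Otani 2024). Cabral (1995) and Pfaffermayr (1999) interpret a conduct parameter as the reduced form of optimal collusion in a single market in steady state. We obtain such a representation across markets under random shocks, using the pooling of incentive constraints due to Bernheim and Whinston (1990).

Earlier responses to Corts obtain identification from other data or restrictions. Puller (2009) uses firm-level data to absorb the incentive constraint. Fan and Sullivan (2017) identify marginal cost in a flexible supply model that allows collusion. Shcherbakov and Wakamori (2017) assume that cartel members reduce output proportionally. We know of no earlier sharp bound on the error that efficient collusion imposes on all estimators. Our lower bound is a standard two-point argument, and our upper bound uses a projection inequality in the spirit of Hansen and Jagannathan (1991).

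## 2 Setting

**Demand and Supply.** There are finitely many markets and firms. Each market has a fixed set of carriers within each window $r\in\{\mathrm{pre},\mathrm{post}\}$. We use ACC's linear demand, suppress other observed shifters, and choose units so that the slope is $-1$:
$$Q_{mt}=a_{mt}-P_{mt},\qquad a_{mt}=\alpha_0+\alpha_2Z_{mt}+\varphi_{mt}.$$
Here $Z_{mt}$ is the instrument and $\varphi_{mt}$ is a demand shock.

Carrier $i$ pays $c_{mt}q+d_iq^2/2$ to supply $q$ in market $m$, where $d_i\ge0$. With $n$ symmetric carriers and $d_i=n\theta_1$, this gives ACC's marginal cost $c_{mt}+\theta_1Q_{mt}$. The *net intercept* $x_{mt}:=a_{mt}-c_{mt}$ is positive and bounded.

**Collusion.** The merger is unanticipated, so each window is part of its own infinitely repeated game. In quarter $t$, firms observe the history, the current shocks, and discount factors $\delta_{it}\in(0,\bar\delta]$ with $\bar\delta<1$. They then choose quantities. Shocks and discount factors are exogenous. Discount factors may be constant or, as in Dal Bó (2007), random. There are no side payments.

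A *plan* is a bounded process of nonnegative quantities adapted to the firms' common exogenous information. Let $\Pi_{it}$ be firm $i$'s profit and $G_{it}$ its largest one-period gain from deviating, each summed over its markets. A plan is *sustainable* if, for all $i$ and $t$, almost surely,
$$G_{it}\le \mathbb E_t\Big[\sum_{t'>t}\delta_{it}\cdots\delta_{i,t'-1}\Pi_{it'}\Big]-\underline V_{it}.\tag{1}$$
The discounted punishment value $\underline V_{it}$ does not depend on the plan. Cournot reversion and the worst subgame-perfect punishment both qualify. All our examples use Cournot reversion and $d_i=0$.

A sustainable plan is *efficient* if no sustainable plan raises one firm's expected discounted profit without lowering another's.

## 3 First Bridge: Conduct as a Reduced Form of Collusion

We begin by showing that efficient collusion produces ACC's pricing equation quarter by quarter.

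**Theorem 3.1 (Common Conduct).** *Consider an efficient plan and any set of markets with the same carriers. In every quarter $t$, almost surely, there is a number $\tilde\gamma_t>0$ such that in all these markets*
$$P_{mt}=c_{mt}+\tilde\gamma_tQ_{mt},\qquad\text{equivalently}\qquad Q_{mt}=\frac{x_{mt}}{1+\tilde\gamma_t}.\tag{2}$$

The proof is in Appendix A. If margins are not proportional to net intercepts, the carriers can rearrange output across markets so that each earns more and none is more tempted to cheat.

With constant marginal cost, $\tilde\gamma_t$ is the conduct parameter $\lambda_t$, which equals $1/n$ under Cournot competition and $1$ under monopoly. With ACC's cost function it is their pricing slope $\theta_1+\lambda_t$.

**Implications for Merger Retrospectives.** Relative quantities in these markets do not depend on conduct, which is the basis of our estimator. The theorem also covers an untreated market that has the same carriers as a treated market after the merger. The two then have equal conduct whatever the merger did, so comparing their post-merger conduct cannot reveal a coordinated effect.

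**Differentiated Products.** ACC leave differentiated products for future work. Proportionality extends to a linear version of that case.

**Proposition 1.** *Suppose two or more carriers set prices in the same markets and have constant marginal cost $c_{mt}$. Suppose that, at all prices,*
$$q_{imt}=(a_{mt}-p_{imt})-\sum_{j\ne i}\beta_{ij}(a_{mt}-p_{jmt}),\qquad \beta_{ij}>0,\quad \sum_{j\neq i}\beta_{ij}<1.$$
*Under any efficient plan for prices, in every quarter, each carrier's margins and quantities are almost surely proportional to $x_{mt}$ across these markets.*

## 4 Second Bridge: Limits to Structural Estimation

### 4.1 Data and Assumptions

The researcher observes prices, quantities and instruments for $T$ quarters in each window, but observes neither costs nor discount factors. In the treated markets $m=1,\dots,K$,
$$c_{mt}=\theta_0+\theta_3I_t+\vartheta_{mt},$$
where $I_t$ indicates the post-merger window. Untreated markets have their own cost intercepts, as they do under ACC's market fixed effects.

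**Assumption 1 (Collusion).** In each window, the $K\ge2$ treated markets have the same carriers, and firms follow an efficient plan.

**Assumption 2 (IV Validity).** The demand parameters are known and $\alpha_2>0$. In every quarter, $K^{-1}\sum_mZ_{mt}=0$ and $K^{-1}\sum_mZ_{mt}^2=1$, where the sums run over treated markets. The shocks $\varphi_{mt}$ and $\vartheta_{mt}$ have mean zero given the instruments of all markets and quarters.

The instrument thus varies only across markets. Define the *aggregate shock* and the *instrument noise* by
$$\xi_t=\frac1K\sum_m(\varphi_{mt}-\vartheta_{mt}),\qquad \zeta_t=\frac1K\sum_mZ_{mt}(\varphi_{mt}-\vartheta_{mt}),$$
and let $\bar Q_t=K^{-1}\sum_mQ_{mt}$.

**Assumption 3 (Sampling).** In each window $r$, the instruments and shocks are jointly stationary and ergodic. The time average of $\bar Q_t$ converges almost surely to a constant $Q_r^*>0$. For given $\sigma_\xi,\sigma_\zeta>0$,
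$$\frac{\mathbb E[\xi_t^2]}{\sigma_\xi^2}+\frac{\mathbb E[\zeta_t^2]}{\sigma_\zeta^2}\le2.\tag{3}$$

Condition (3) holds if $\sigma_\xi$ and $\sigma_\zeta$ bound the two standard deviations. For example, suppose the conditional covariance matrix of $(\varphi_{mt}-\vartheta_{mt})_m$ has eigenvalues at most $\sigma^2$. Then we may take $\sigma_\xi=\sigma_\zeta=\sigma/\sqrt K$. A shock that hits all markets equally adds to $\xi_t$ but not to $\zeta_t$.

**Parameters of Interest.** Let $\mu_r$ be the mean net intercept in window $r$. By (2), the output-weighted time average of $\tilde\gamma_t$ converges to $\mu_r/Q_r^*-1$. Following ACC, we define the conduct change as the change in this slope. Therefore
$$\theta_3=\mu_{\mathrm{pre}}-\mu_{\mathrm{post}},\qquad \Delta\lambda=\frac{\mu_{\mathrm{post}}}{Q^*_{\mathrm{post}}}-\frac{\mu_{\mathrm{pre}}}{Q^*_{\mathrm{pre}}}.\tag{4}$$
Our bounds are stated in terms of
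$$b:=\frac{\sigma_\xi\sigma_\zeta}{\alpha_2},\qquad \ell:=\frac{(\alpha_2+\sigma_\xi+\sigma_\zeta)^2}{\alpha_2}.$$

### 4.2 Lower Bound

**Theorem 4.1 (Lower Bound for All Estimators).** *For each $n\ge2$ there is a constant $C_n$ with the following property. Fix $K\geq 2$ and $\alpha_2,\sigma_\xi,\sigma_\zeta>0$, and let $\alpha_0\ge C_n\ell$. Fix an instrument vector that is i.i.d. over time, takes finitely many values, is normalized as in Assumption 2, and has $|Z_{mt}|\le2$.*

*Then there are two economies, A and B, that satisfy Assumptions 1–3, in which the merger reduces the number of carriers from $n+1$ to $n$, and such that:*

1. *Prices, quantities and instruments have the same joint distribution in A and B, with $Q^*_{\mathrm{pre}}=Q^*_{\mathrm{post}}=:Q^*$.*
2. *In A, conduct is constant within each window and $(\theta_3,\Delta\lambda)=(2b,\,-2b/Q^*)$.*
3. *In B, $(\theta_3,\Delta\lambda)=(-2b,\,2b/Q^*)$.*

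*Consequently, for every $T$, any estimator of $\theta_3$ errs by at least $2b$ with probability at least $1/2$ in one of the two economies. The same holds for $\Delta\lambda$ with error $2b/Q^*$. Adding untreated markets served by other firms does not change these conclusions.*

The proofs for this section are in Appendix B. The condition on $\alpha_0$ keeps costs positive, conduct between Cournot and monopoly, and discount factors below one.

**An Example.** A special case shows the mechanism. Let $Z_t=\pm z$ for a fixed normalized vector $z$, and let $\varepsilon_t=\pm\epsilon$, with independent fair signs. For $\nu>0$, compare
$$x^-_{mt}=\nu+\alpha_2(1+\varepsilon_t)Z_{mt},\qquad x^+_{mt}=\frac{\nu}{1+\varepsilon_t}+\alpha_2Z_{mt}.$$
The first process has cost shocks that differ across markets, and the second has a common cost shock. In both, the cost shocks are independent of the instrument.

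Because $x_t^-=(1+\varepsilon_t)x_t^+$, constant conduct under the first process gives the same data as a cartel that holds total output fixed under the second. The means differ by $\nu\epsilon^2/(1-\epsilon^2)$. This equals $2b$ when $\sigma_\xi$ and $\sigma_\zeta$ are chosen so that (3) binds for both processes.

**Constant Discounting.** The economies in Theorem 4.1 have fluctuating discount factors. When the two noise levels are equal, a bound of the same order holds without them.

**Proposition 2.** *Under the conditions of Theorem 4.1, suppose $\sigma_\xi=\sigma_\zeta$. There are two economies that satisfy Assumptions 1–3, have the same distribution of observables, and have values of $\theta_3$ at least $b/4$ apart. In each, shocks are i.i.d. over time within each window, and the carriers share one constant discount factor that the merger does not change.*

### 4.3 An Estimator That Attains the Bound

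Let $\rho=\sigma_\xi/\sigma_\zeta$ and $\tilde Q_t=\rho K^{-1}\sum_mZ_{mt}Q_{mt}$. By (2), conduct affects the length of the vector $(\bar Q_t,\tilde Q_t)$ but not its direction. We therefore use only the direction. In each window, compute
$$\hat g_r=\frac1T\sum_t\frac{\bar Q_t\tilde Q_t}{\bar Q_t^2+\tilde Q_t^2},\qquad \hat h_r=\frac1T\sum_t\frac{\tilde Q_t^2}{\bar Q_t^2+\tilde Q_t^2},\qquad \hat\mu_r=\frac{\rho\alpha_2\,\hat g_r}{\hat g_r^2+\hat h_r^2}.\tag{5}$$
Substituting $\hat\mu_r$ and the sample means of $\bar Q_t$ into (4) gives $\hat\theta_3$ and $\widehat{\Delta\lambda}$. The estimator needs the ratio $\rho$, but not the noise levels, the discount factors or the punishment.

**Theorem 4.2 (Matching Upper Bound).** *Under Assumptions 1–3, almost surely,*
$$\lim_{T\to\infty}|\hat\theta_3-\theta_3|\le2b,\qquad \lim_{T\to\infty}\big|\widehat{\Delta\lambda}-\Delta\lambda\big|\le\frac{b}{Q^*_{\mathrm{pre}}}+\frac b{Q^*_{\mathrm{post}}}.$$

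Both bounds match Theorem 4.1. Under that theorem's conditions, the minimax asymptotic error for the efficiency effect is therefore exactly $2\sigma_\xi\sigma_\zeta/\alpha_2$.

The proof uses collusion only through the proportionality of $Q_{mt}$ and $x_{mt}$. The bound for $\hat\theta_3$ thus also holds in the setting of Proposition 1 whenever total output is positive.

### 4.4 Bias Analysis

**Bias of Pooled GMM.** Consider ACC's supply moments in levels, with a separate intercept $\theta_r$ and slope $\tilde\gamma_r$ for the treated markets in each window:
$$\sum_t\sum_{m=1}^K\binom{1}{Z_{mt}}\big(P_{mt}-\theta_r-\tilde\gamma_rQ_{mt}\big)=0.\tag{6}$$
The estimates of $\theta_3$ and $\Delta\lambda$ are the changes in $\theta_r$ and $\tilde\gamma_r$. Synthetic GMM, as ACC implement it, weights treated markets equally and weights quarters equally within a window. In this specification it therefore solves (6), whatever weights the controls receive.

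**Theorem 4.3 (Bias of GMM).** *Under the conditions of Theorem 4.1, suppose $\sigma_\zeta\le\alpha_2$. There is an economy that satisfies Assumptions 1–3 with $\theta_3=\Delta\lambda=0$ in which (6) finds higher costs and more competitive conduct. The estimate of $\theta_3$ converges to a limit of at least $c_n\alpha_0\sigma_\zeta/\alpha_2$, where $c_n>0$ depends only on $n$. The estimate of $\Delta\lambda$ converges to a negative limit.*

When $\sigma_\xi=\sigma_\zeta=\sigma/\sqrt K$, the worst-case bias of (6) is thus at least of order $K^{-1/2}$. That of (5) is $2\sigma^2/(\alpha_2K)$.

**Scope of the Bound.** Theorem 4.1 is a worst-case statement under moment conditions, and stronger assumptions can overcome it. Suppose shocks are independent across markets and of the instruments, and $x_{mt}$ is bounded away from zero. Then (2) gives
$$\mathbb E[Q_{1t}/Q_{2t}\mid Z_t]=(\mu_r+\alpha_2Z_{1t})\,\mathbb E[1/x_{2t}\mid Z_{2t}].$$
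This identifies $\mu_r$ if $Z_{1t}$ varies given $Z_{2t}$. Common cost factors, which ACC allow, violate this independence. Untreated markets that share carriers with the treated markets may also add information.

## 5 Conclusion

Under efficient collusion, ACC's linear pricing equation holds in each quarter across markets with the same carriers, but its slope can move over time. Under our assumptions, this movement limits how well costs and conduct can be separated, even for changes around an exogenous merger. The limit is set by the noise in a single quarter's cross-section, and an estimator based on relative quantities attains it.

We have not re-estimated the airline mergers, and our results do not show that ACC's findings are wrong. They show that valid instruments alone do not rule out the opposite decomposition when the effects are of the size of our bound. Finding the corresponding bound for nonlinear demand, or for treated markets with different carriers, remains open.

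# Appendix

## A Proofs for First Bridge

Fix $K$ markets with the same carriers and one quarter. Let $x$, $q_i$ and $u=x-\sum_iq_i$ be the vectors in $\mathbb R^K$ of net intercepts, carrier $i$'s outputs, and margins $P_m-c_m$. Call a profile *aligned* if $u$ is a positive multiple of $x$ and each $q_i$ is a nonnegative multiple of $x$.

**Lemma 1.** *For every profile there is an aligned profile that gives each carrier a weakly higher profit and a weakly lower deviation gain in these markets. Every carrier's profit is strictly higher unless the original profile has $u=\kappa x$ for some $\kappa\in(0,1)$.*

*Proof.* In a market with $u_m\le0$ or $Q_m=0$, no carrier earns a positive profit. Switch each such market to its Cournot outcome,
$$u_m=\frac{x_m}{1+\sum_j(1+d_j)^{-1}},\qquad q_{im}=\frac{u_m}{1+d_i}.$$
There, every profit is positive and every deviation gain is zero. We may therefore assume that all margins and market outputs are positive.

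Best responses are then interior, and carrier $i$'s profit and deviation gain are
$$u\cdot q_i-\frac{d_i}2\|q_i\|^2\qquad\text{and}\qquad\frac{\|u-(1+d_i)q_i\|^2}{2(2+d_i)}.\tag{A.1}$$
Project onto the direction of $u$ by setting $U=\|u\|$ and $v_i=q_i\cdot u/U\ge0$. Replacing $(u,q_i)$ with the scalars $(U,v_i)$ in (A.1) preserves the inner product and weakly lowers both norms. Moreover,
$$U+\sum_iv_i=\frac{x\cdot u}{U}\le\|x\|,$$
with strict inequality unless $u$ is a multiple of $x$.

Now raise $U$ at unit rate and each $v_i$ at rate $1/(1+d_i)$, until $U+\sum_iv_i=\|x\|$. Each $U-(1+d_i)v_i$ stays fixed. Each profit $Uv_i-d_iv_i^2/2$ rises at rate $(U+v_i)/(1+d_i)>0$.

Finally, give carrier $i$ the outputs $v_ix/\|x\|$. The margin vector is $Ux/\|x\|$, so this profile is aligned. Its profits and gains equal the scalar expressions. ∎

*Proof of Theorem 3.1.* Suppose that, on an event of positive probability in quarter $t$, the margin vector is not of the form $\kappa x_t$ with $\kappa\in(0,1)$. On that event, replace the quarter-$t$ outputs in these markets by those of Lemma 1. The replacement is bounded and is a measurable function of $x_t$ and the original outputs, so the result is a plan.

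In quarter $t$, the left side of (1) weakly falls and the right side is unchanged. In earlier quarters, the right side weakly rises. Later constraints, and the constraints of other firms, are unchanged. The new plan is therefore sustainable. It strictly benefits these carriers and harms no firm, which contradicts efficiency.

Hence $u_t=\kappa_tx_t$ with $\kappa_t\in(0,1)$, and (2) holds with $\tilde\gamma_t=\kappa_t/(1-\kappa_t)$. ∎

*Proof of Proposition 1.* Let $u_i\in\mathbb R^K$ be carrier $i$'s margins. Define
$$R_i=\Big(1-\sum_{j\ne i}\beta_{ij}\Big)x+\sum_{j\ne i}\beta_{ij}u_j,\qquad y_i=u_i-R_i/2.$$
Then $q_i=R_i-u_i$, the deviation gain is $\|y_i\|^2$, and profit is $\|R_i\|^2/4-\|y_i\|^2$.

Let $\mathcal B=(\beta_{ij})$, with zero diagonal. Substitute $u_j=y_j+R_j/2$ and invert $I-\mathcal B/2$ by its Neumann series. This shows that any choice of $(y_j)$ determines a unique price profile, with
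$$R_i=k_ix+\sum_jk_{ij}y_j$$
for strictly positive constants $k_i$ and $k_{ij}$.

Replace each $y_j$ by $\|y_j\|x/\|x\|$. Deviation gains are unchanged. By the triangle inequality, every $\|R_i\|$ strictly rises unless all $y_j$ were already nonnegative multiples of $x$. The argument for Theorem 3.1 shows that an efficient plan has this property almost surely. Then $R_i$, $u_i$ and $q_i$ are multiples of $x$. ∎

## B Proofs for Second Bridge

We first show which conduct processes can arise from efficient collusion. We then prove the results of Section 4 in order.

### B.1 Efficient Plans with Prescribed Conduct

Suppose $n\ge2$ carriers serve only the treated markets, have $d_i=0$, and punish by Cournot reversion. Their information is generated by an i.i.d. state with finitely many values. Let $x_t$ and $\lambda_t\in(1/n,1]$ be functions of the current state. Define
$$y_t=\frac{\lambda_t-1/n}{1+\lambda_t}\|x_t\|,\qquad \psi_t(y)=\frac{y\,[(n-1)\|x_t\|-ny]}{(n+1)^2},$$
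$$W=\mathbb E\big[y_t^2/4+\psi_t(y_t)\big],\qquad \delta_t=\frac{y_t^2}{4W}.$$

**Lemma 2.** *(i) If $\delta_t<1$ in every state, then sharing the outputs $Q_t=x_t/(1+\lambda_t)$ equally is efficient under the common discount factor $\delta_t$.*

*(ii) There is $\eta_n\in(0,1/4)$, depending only on $n$, such that (i) applies whenever, for some $\nu>0$, we have $|\lambda_t-3/4|\le\eta_n$ and $|x_{mt}/\nu-1|\le\eta_n$ in all markets and states.*

*Proof.* (i) Call profit in excess of Cournot profit *surplus*. Consider an aligned profile with scalars $(U,v_i)$, and let $\bar y=U-n^{-1}\sum_iv_i$. Then
$$U=\frac{\|x_t\|+n\bar y}{n+1},\qquad \frac1n\sum_iv_i=\frac{\|x_t\|-\bar y}{n+1}.$$
So the average surplus across carriers is $\psi_t(\bar y)$. By (A.1) and convexity, the average deviation gain is at least $\bar y^2/4$, with equality under equal shares.

The proposed plan has $\bar y=y_t$. Since $\lambda_t\in(1/n,1]$, we have $0<y_t\le(n-1)\|x_t\|/(2n)$, and the upper limit is the maximizer of $\psi_t$. Each carrier's expected discounted surplus is $\mathbb E[\psi_t(y_t)]/(1-\mathbb E\delta_t)=W$. Its deviation gain is $y_t^2/4=\delta_tW$, so the plan is sustainable.

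Let $\chi W$ be the supremum, over sustainable plans, of the average expected discounted surplus. It is finite, and $\chi\ge1$. The continuation of a sustainable plan after any history is a sustainable plan of the same game. Averaging (1) over carriers therefore bounds the average gain in quarter $t$ by $\delta_t\chi W=\chi y_t^2/4$. By Lemma 1, the average surplus in that quarter is at most
$$\max_{|y|\le\sqrt\chi\,y_t}\psi_t(y)\le\sqrt\chi\,\psi_t(y_t).$$
The inequality holds because $\psi_t$ is concave, vanishes at zero, and increases up to $y_t$. Discounting and summing gives $\chi W\le\sqrt\chi\,W$, so $\chi=1$. The plan maximizes total expected profit among sustainable plans and is therefore efficient.

(ii) After dividing by $K\nu^2$, both $y_t^2/4$ and $\psi_t(y_t)$ are continuous functions of $\lambda_t$ and $\|x_t\|/(\nu\sqrt K)$ that depend only on $n$. Both are positive at $(3/4,1)$. In a small neighborhood of that point, the largest value of the first is below the smallest value of their sum. Hence $\delta_t<1$. ∎

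In the constructions below, $\eta=\min(\eta_n,\eta_{n+1})$, $\nu=\alpha_0/2$ and $\varphi_{mt}=0$. The constant $C_n$ is chosen large enough for all three constructions.

We specify $x_{mt}$ directly, with $\mathbb E[x_{mt}\mid Z]=\mu_r+\alpha_2Z_{mt}$. Setting $\theta_0=\alpha_0-\mu_{\mathrm{pre}}$ and $\vartheta_{mt}=\mu_r+\alpha_2Z_{mt}-x_{mt}$, with $\theta_3$ as in (4), then satisfies Assumption 2. Prices are determined by quantities and instruments, so it suffices to match those.

### B.2 Lower Bounds

*Proof of Theorem 4.1.*

*Step 1: Two proportional processes.* Let $s=\rho\alpha_2$, where $\rho=\sigma_\xi/\sigma_\zeta$, so that $bs=\sigma_\xi^2$. Using complex numbers, set
$$H=s+b,\qquad L=\nu+\mathrm iH,\qquad \epsilon^2=\frac{bH}{\nu^2+sH}.$$
Then $\epsilon^2/(1+\epsilon^2)=bH/|L|^2$ and $|L|^2/(1+\epsilon^2)=\nu^2+sH$.

Let $\varepsilon_t\in\{-\epsilon,\epsilon\}$ be i.i.d. and independent of the instruments, with mean $\epsilon^2\nu/H$. This is possible because $(\epsilon\nu/H)^2\le b/H<1$. Define
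$$w_t=\frac{L}{1+\mathrm i\varepsilon_t},\qquad w_t^\pm=(1\pm\varepsilon_t)w_t.$$
We have
$$\mathbb E[\varepsilon_tw_t]=\frac{L\,(\epsilon^2\nu/H-\mathrm i\epsilon^2)}{1+\epsilon^2}=\frac{\epsilon^2}{1+\epsilon^2}\,\frac{|L|^2}{H}=b.$$
Since $w_t+\mathrm i\varepsilon_tw_t=L$, it follows that $\mathbb Ew_t=\nu+\mathrm is$ and $\mathbb Ew_t^\pm=(\nu\pm b)+\mathrm is$. The same identity gives $w_t^\pm-\mathbb Ew_t^\pm=(1\pm\mathrm i)(w_t-\mathbb Ew_t)$. Hence
$$\mathbb E|w_t^\pm-\mathbb Ew_t^\pm|^2=2(\nu^2+sH-\nu^2-s^2)=2\sigma_\xi^2.\tag{B.1}$$

Now set
$$x_{mt}^\pm=\operatorname{Re}w_t^\pm+\frac{Z_{mt}}{\rho}\operatorname{Im}w_t^\pm=\frac{1\pm\varepsilon_t}{1+\epsilon^2}\Big[\nu+\varepsilon_tH+Z_{mt}\frac{H-\varepsilon_t\nu}{\rho}\Big].$$
Then $\mathbb E[x^\pm_{mt}\mid Z]=(\nu\pm b)+\alpha_2Z_{mt}$. For each process, $\xi_t+\mathrm i\rho\zeta_t=w_t^\pm-\mathbb Ew_t^\pm$. By (B.1), both satisfy (3) with equality.

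*Step 2: The two economies.* Economy A has net intercepts $x^+$ before the merger and $x^-$ after it. Economy B has $x^-$ before and $x^+$ after. Let $Q^*=4\nu/7$, and in both economies set
$$Q_t=\frac{Q^*}{\nu+b}\,x_t^+\ \text{ before the merger},\qquad Q_t=\frac{Q^*}{\nu-b}\,x_t^-\ \text{ after it}.$$
The data are identical, and mean output is $Q^*$ in both windows. With upper signs before the merger and lower signs after it, conduct is given by
$$1+\lambda_t^A=\frac74\Big(1\pm\frac b\nu\Big),\qquad 1+\lambda_t^B=(1+\lambda_t^A)\,\frac{1\mp\varepsilon_t}{1\pm\varepsilon_t}.$$
Equation (4) gives the stated values of $\theta_3$ and $\Delta\lambda$.

*Step 3: Efficiency.* The definition of $\epsilon$ implies
$$\epsilon\nu\le\sqrt{bH}\le\sigma_\xi+b\le\ell,\qquad \epsilon s\le\sqrt{bs}=\sigma_\xi.$$
If $\nu\ge\ell$, then $\epsilon\le1$, and so $\epsilon H\le\sigma_\xi+b\le\ell$. Also,
$$\frac{|H-\varepsilon_t\nu|}\rho\le\frac{s+2b+\sigma_\xi}{\rho}=\alpha_2+\frac{2\sigma_\zeta^2}{\alpha_2}+\sigma_\zeta\le2\ell.$$
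For $\nu\geq 2\ell$, the quantities $|x_{mt}^\pm/\nu-1|$, $|\lambda^A_t-3/4|$ and $|\lambda^B_t-3/4|$ are therefore at most an absolute constant times $\ell/\nu$. For large $C_n$, they are at most $\eta$, and costs $c_{mt}=2\nu+\alpha_2Z_{mt}-x_{mt}$ are positive. Lemma 2 then supplies discount factors under which the plan in each window of each economy is efficient.

*Step 4: Estimation error.* Give any untreated markets to other firms. Let their shocks, discount factors and efficient plan be the same in A and B and independent of the treated markets. Each firm's constraint (1) and profit involve only its own group's plan, so the combined plan is efficient. (The bound in Lemma 2 still applies if plans may depend on the other group's shocks, because these act only as public randomization.)

Any estimator has the same distribution in A and B. It is either nonpositive with probability at least $1/2$, or nonnegative with probability at least $1/2$. The true values in the two economies have opposite signs, which gives the result. ∎

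*Proof of Proposition 2.* Write $\tau=\sigma_\xi=\sigma_\zeta$, and set
$$p=\frac{\tau^2}{\alpha_2^2+\tau^2},\qquad H=\frac{\alpha_2}{1-p},\qquad k=\frac{n}{2(n+1)}\Big(\nu+H-\sqrt{\nu^2+H^2}\Big).$$
Then $pH=b$, $p(1-p)H^2=\tau^2$ and $H\le\ell$. If $H\le\nu/2$, then $H/4\le k\le H$.

Before the merger, each quarter is a boom with probability $p$, independently of the instruments and of the past.

- Outside booms, both economies have $x_{mt}=\nu+HZ_{mt}$ and $Q_{mt}=x_{mt}/2$.
- In booms, both have $Q_{mt}=(\nu+H)/2$. The net intercept is $\nu+H$ in A and $\nu+H-k$ in B.

After the merger, both have $x_{mt}=\nu+\alpha_2Z_{mt}$ and $Q_{mt}=x_{mt}/2$.

The data are identical. The mean coefficient on $Z_{mt}$ before the merger is $(1-p)H=\alpha_2$. Both $\mathbb E\xi_t^2$ and $\mathbb E\zeta_t^2$ are at most $\tau^2$. The values of $\mu_{\mathrm{pre}}$, and hence of $\theta_3$, differ by $pk\ge b/4$.

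Economy A always produces the monopoly output. With equal shares, this is sustainable, and hence efficient, for a constant discount factor close to one.

In B, apply Lemma 2 with $n+1$ carriers to the pre-merger window. The choice of $k$ gives
$$y_t=\frac{n}{2(n+1)}\sqrt{K(\nu^2+H^2)}$$
in every state. The plan is therefore efficient for a constant $\delta<1$. As $H/\nu\to0$, this $\delta$ converges, uniformly in $p$, to $\delta^*_{n+1}$, where
$$\delta_j^*=\frac{(j+1)^2}{(j+1)^2+4j}.$$
After the merger $\|x_t\|$ is constant, so equally shared monopoly output is sustainable if $\delta\ge\delta_n^*$. Since $\delta^*_{n+1}>\delta_n^*$, this holds for large $C_n$. ∎

### B.3 Upper Bound

*Proof of Theorem 4.2.* Fix a window and drop $r$. Let $s=\rho\alpha_2$, and define
$$\mathbf w_t=(\mu+\xi_t,\ s+\rho\zeta_t)^\top,\qquad \mathbf m=\mathbb E\mathbf w_t=(\mu,s)^\top.$$
By (2) and Assumption 2, $(\bar Q_t,\tilde Q_t)^\top=\mathbf w_t/(1+\tilde\gamma_t)$. By (3), $\mathbb E\|\mathbf w_t-\mathbf m\|^2\le2\sigma_\xi^2$.

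Let $J_t=\mathbf w_t\mathbf w_t^\top/\|\mathbf w_t\|^2$ be the projection onto $\mathbf w_t$. It depends only on the instruments and shocks, so it is stationary and ergodic even if conduct is not. Hence $(\hat g,\hat h)\to(g,h)$ almost surely, where
$$M:=\mathbb EJ_t=\begin{pmatrix}1-h&g\\g&h\end{pmatrix}.$$
Because $s>0$, we have $h>0$. So $N:=g^2+h^2>0$ and $\hat\mu\to sg/N$. Let $D=\det M=h-N\geq 0$.

If $D=0$, then $\mathbf w_t$ lies almost surely on one line through the origin, and that line contains $\mathbf m$. Then $M=\mathbf m\mathbf m^\top/\|\mathbf m\|^2$, which gives $sg/N=\mu$.

If $D>0$, then $J_t\mathbf w_t=\mathbf w_t$ and $J_t^2=J_t$ give
$$0\le\mathbb E\|\mathbf w_t-J_tM^{-1}\mathbf m\|^2=\mathbb E\|\mathbf w_t\|^2-\mathbf m^\top M^{-1}\mathbf m.$$
Therefore $\mathbf m^\top(M^{-1}-I)\mathbf m\le2\sigma_\xi^2$.

The eigenvalues of $M$ sum to one, so $M^{-1}-I$ has determinant one. Its first row is $(N/D,\,-g/D)$. Completing the square and applying the arithmetic–geometric mean inequality,
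$$2\sigma_\xi^2\ \ge\ \frac ND\Big(\mu-\frac{sg}N\Big)^2+\frac DNs^2\ \ge\ 2s\Big|\mu-\frac{sg}N\Big|.$$

In both cases, $\lim|\hat\mu-\mu|\le\sigma_\xi^2/s=b$. Applying this to each window in (4) proves the theorem. ∎

### B.4 Bias of GMM

*Proof of Theorem 4.3.* Let $\varepsilon_t=\pm1$ be i.i.d. fair signs, independent of the instruments. In both windows, set
$$x_{mt}=\nu+(\alpha_2+\sigma_\zeta\varepsilon_t)Z_{mt}.$$
Then $\xi_t=0$ and $\zeta_t=\sigma_\zeta\varepsilon_t$, so (3) holds.

Let $Q_t=\frac47x_t$ before the merger and $Q_t=\frac47(1+\eta\varepsilon_t/2)x_t$ after it. Since $\eta<1/4$, we have $|\lambda_t-3/4|\le\eta$, and Lemma 2 applies for large $C_n$. Both windows have $\mu_r=\nu$ and $Q_r^*=4\nu/7$, so $\theta_3=\Delta\lambda=0$.

Substituting $P_{mt}=\alpha_0+\alpha_2Z_{mt}-Q_{mt}$ into (6), the limits of the estimates satisfy
$$1+\tilde\gamma_r=\frac{\alpha_2}{\mathbb E[K^{-1}\sum_mZ_{mt}Q_{mt}]},\qquad \alpha_0-\theta_r=(1+\tilde\gamma_r)Q_r^*.$$
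The expectation equals $\frac47\alpha_2$ before the merger and $\frac47(\alpha_2+\eta\sigma_\zeta/2)$ after it. The estimated slope therefore falls. The estimated cost change converges to
$$\frac{\nu\,\eta\sigma_\zeta/2}{\alpha_2+\eta\sigma_\zeta/2}\ \ge\ \frac\eta8\cdot\frac{\alpha_0\sigma_\zeta}{\alpha_2},$$
where the inequality uses $\sigma_\zeta\le\alpha_2$. Take $c_n=\eta/8$. ∎
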